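# Designing Trials to Detect the Benefits of Personalizing Interventions

Claude

*Autonomous unpublished manuscript*

**With many candidate interventions, whether a trial can reveal a benefit of personalization depends on how it was randomized. Consider $K$ interventions, $d$ equally likely subgroups, bounded outcomes, and policies free to treat each subgroup differently. For a benefit $\varepsilon$ below an inverse polylogarithmic threshold, we determine worst-case sample sizes up to logarithmic factors. If assignment ignores the participant's subgroup, detecting the benefit takes $dK/\varepsilon^2$ participants. A simple nonadaptive design reduces this to $(d+K\sqrt d)/\varepsilon^2$, with finite-sample type I error control even when interventions tie, and no adaptive design does better. Producing a policy that beats every single intervention takes $(d+Kd^{2/3})/\varepsilon^2$ participants with adaptive assignment and $(d+Kd^{4/5})/\varepsilon^2$ without it. We also treat unequal subgroups of known sizes, and testing with continuous interventions under Hölder smoothness and uniform covariates.**

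Trials increasingly compare many interventions at once, such as twenty vaccination reminders or a range of doses. Before building a system that gives different people different interventions, a decision-maker wants to know whether it could outperform the best single one (1, 2). Li and Brunskill (1) recently introduced the K-fold Personalization Test (KPT) to answer this from existing data. Its guarantees are asymptotic. They assume that one intervention is uniquely best on average and that the optimal policy is learned consistently. That work leaves open how to handle ties, how to handle very large or continuous sets of interventions, and how to design and size the trial.

We answer these questions, up to logarithmic factors, for policies that may treat each subgroup freely. Our starting point is that personalization helps exactly when every intervention is beaten in some subgroup. One convincing defeat per intervention is therefore enough. A conventional trial spreads its participants over all $dK$ subgroup–intervention pairs, and can resolve none of them until it can resolve nearly all.

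Suppose instead that each subgroup tries only $m$ randomly chosen interventions, as in an incomplete block design (3). A given intervention is then tried alongside that subgroup's best one with probability about $(m/K)^2$. Across $d$ subgroups this happens somewhere once $m$ is about $K/\sqrt d$. Our main result shows that this saving can be achieved with a valid test, and that no adaptive experiment can improve on it.

## Method

Let $p_x$ be the share of subgroup $x$, and let $r(x,a)$ be its mean outcome under intervention $a$. Outcomes lie in $[-1,1]$. The personalization effect is

$$\psi=\sum_x p_x\max_a r(x,a)-\max_a\sum_x p_x\,r(x,a).$$

We use *harmonic randomization*. Before the trial, the interventions are ranked at random, separately in each subgroup. A participant receives their subgroup's $i$th intervention with probability proportional to $1/i$. This imitates all block sizes $m$ at once and needs no tuning. Every assignment probability is at least $1/(K(1+\log K))$, so the data remain usable by KPT and other methods that need overlap.

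After the trial, simultaneous confidence intervals give a lower bound on how far each intervention falls short in each subgroup. We declare a benefit if every intervention demonstrably falls short somewhere. Averaging the shortfalls gives a lower confidence bound for $\psi$ (Algorithm 1 in the supplementary materials).

## Results

We describe the results for equal subgroups and $\varepsilon$ below an inverse polylogarithmic threshold, omitting logarithmic factors. Formal statements and proofs are in section 3 of the supplementary materials.

### The Sample Size Needed to Detect a Benefit

The confidence bound is valid at every sample size, with or without ties. To measure power, suppose that a test must detect $\psi\ge\varepsilon$. Suppose also that it must control type I error whenever $\psi\le\rho\varepsilon$ and the best single intervention leads the others by at least $\Delta$. Here $0\le\rho\le1/2$ and $0\le\Delta\le\varepsilon$. We prove that the smallest sufficient sample size, over all tests and all adaptive designs, is

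$$\frac{d+K}{\varepsilon^2}\;+\;K\min\Big\{\frac{\sqrt d}{\varepsilon^2},\frac1{\Delta^2}\Big\}\;+\;\rho\,\frac{dK}{\varepsilon^2}.$$

In the first term, subgroups and interventions add rather than multiply. The second term is the cost of ties: dropping the gap assumption of (1) can raise the sample size by a polynomial factor. The third is the cost of showing that the benefit exceeds a threshold. When ties are allowed ($\Delta=0$), harmonic randomization attains this rate for all such $\varepsilon$ and $\rho$ simultaneously.

### Detecting a Benefit Versus Obtaining One

A trial can prove that personalization helps well before any method could reliably find a policy that helps (Table 1). The first policies that can be learned gain little, and a slightly wrong default intervention cancels that gain.

**Table 1. Worst-case number of participants, multiplied by $\varepsilon^2$, when $\psi\ge\varepsilon$.**

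| Goal | Nonadaptive designs | Adaptive designs |
|---|---|---|
| Show $\psi>0$ | $d+Kd^{1/2}$ | $d+Kd^{1/2}$ |
| Output a policy that beats every single intervention | $d+Kd^{4/5}$ | $d+Kd^{2/3}$ |
| Show $\psi>\varepsilon/2$ | $Kd$ | $Kd$ |
| Show $\psi>0$ when assignment ignores the participant's subgroup | $Kd$ | $Kd$ |

The last row covers simple randomization and every non-contextual bandit algorithm. No analysis of such data can recover the saving in the first row.

### Continuous Interventions

Suppose that there are $d_X$ uniform covariates, the intervention has $d_A$ continuous components, and $r$ has Hölder smoothness $\alpha$. Detection takes $\varepsilon^{-2-(d_X+d_A)/\alpha}$ participants if assignment ignores the covariates. Under the best design it takes

$$\varepsilon^{-2-\max\{d_X,\;d_A+d_X/2\}/\alpha}.$$

When $d_X\ge2d_A$, the dimension of the intervention disappears from the exponent.

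## Discussion

Design can reduce the cost of testing for personalization by a factor of about $\min\{K,\sqrt d\}$. The smallest trial that detects a benefit certifies only a small part of it, and the term in $\rho$ gives the cost of certifying more.

These are worst-case results for prospective trials in which participants arrive at random. We have not optimized constants or logarithms, or evaluated the design empirically, so they do not establish a saving for any particular moderate $K$ and $d$. We also do not treat restricted policy classes, such as linear rules in many covariates. Which of those classes allow similar savings remains open.

---

# Supplementary Materials

## 1 Notations and objective

**Assumption 1 (Population).** Each participant's subgroup $X_i\in[d]$ is drawn, independently of the past, with known probabilities $0<p_x\le1/2$.

**Assumption 2 (Bounded outcomes).** There are $K\ge2$ interventions, or *arms*. Given the past, $X_i=x$ and $A_i=a$, the outcome $Y_i$ has an unknown distribution on $[-1,1]$ that depends only on $(x,a)$. Its mean is $r(x,a)$.

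We call $r$ the *table* and $(x,a)$ a *cell*. A *design* chooses $A_i$ from $X_i$, the past data and a random seed. It is *static* (nonadaptive) if it uses no outcomes. It is *blind* if the choice of $A_i$ does not use $X_i$.

For a policy $\pi:[d]\to[K]$ and an arm $b$, write

$$V(\pi)=\sum_xp_xr(x,\pi(x)),\qquad U(b)=\sum_xp_xr(x,b),\qquad g_b(x)=\max_ar(x,a)-r(x,b).$$

The *shortfall* $g_b(x)$ lies in $[0,2]$, and $\psi=\min_b\sum_xp_xg_b(x)$. The *gap* is the difference between the largest and second largest of $U(1),\dots,U(K)$.

Fix $0<\varepsilon\le1/8$, $0\le\rho\le1/2$ and $0\le\Delta\le\varepsilon$.

- A test *succeeds* if it rejects with probability at least $0.95$ whenever $\psi\ge\varepsilon$, and with probability at most $0.05$ whenever $\psi\le\rho\varepsilon$ and the gap is at least $\Delta$. Let $N_{\rm test}$ be the least sample size at which some design and test succeed. Define $N_{\rm blind}$ likewise for blind designs, with $\rho=\Delta=0$.
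- A learner *succeeds* if, whenever $\psi\ge\varepsilon$, its policy satisfies $V(\hat\pi)>\max_bU(b)$ with probability at least $0.95$. Let $N_{\rm imp}$ and $N_{\rm imp}^{\rm static}$ be the least sample sizes over all designs and over static designs.

The population enters through two quantities that ignore a set of subgroups of mass at most $\delta$:

$$S_\delta=\min_{p(B)\le\delta}\Big(\sum_{x\notin B}p_x^{1/2}\Big)^2,\qquad T_\delta=\min_{p(B)\le\delta}\Big(\sum_{x\notin B}p_x^{2/3}\Big)^{3/2}.$$

Hölder's inequality gives $T_\delta\le S_\delta^{1/2}$. For equal subgroups and $\delta\le1/2$, we have $S_\delta\asymp d$ and $T_\delta\asymp\sqrt d$.

Let $L=\log(dK/\varepsilon)$. The letters $c,C$ denote positive universal constants, and $\Lambda$ denotes a factor of the form $CL^C$. We write $N\approx F(S,T)$ to mean

$$\Lambda^{-1}F(S_{\Lambda\varepsilon},T_{\Lambda\varepsilon})\le N\le\Lambda\,F(S_{\varepsilon/16},T_{\varepsilon/16}).$$

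The two sides use different truncation levels. For equal subgroups with $\Lambda\varepsilon\le1/2$, this affects only constants and gives the rates in the main text.

### 1.1 The harmonic design

Let $H=\sum_{i\le K}1/i$ and $\ell=\log(200dK)$. For a cell with $N_{xa}$ observations, let $\hat r_{xa}$ be the sample mean and let $e_{xa}=\sqrt{2\ell/N_{xa}}$. An empty cell has $\hat r_{xa}=0$ and $e_{xa}=\infty$. The demonstrated shortfall is

$$W_{xb}=\max\Big\{0,\ \max_a(\hat r_{xa}-e_{xa})-(\hat r_{xb}+e_{xb})\Big\}.$$

**Algorithm 1 (Harmonic test).**

1. For each $x$, independently draw a uniform permutation $\sigma_x$ of $[K]$.
2. Enroll $n$ participants. In subgroup $x$, assign arm $a$ with probability $1/(H\sigma_x(a))$.
3. Reject if $\underline\psi>\rho\varepsilon$, where

$$\underline\psi=\max\Big\{\min_b\sum_xp_xW_{xb},\ \ \frac1{25}\min_b\sum_xp_xW_{xb}\frac{K}{H\sigma_x(b)}\Big\}.$$

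**Algorithm 2 (Two-stage policy).**

1. Assign the arms in rotation to $n\ge K$ participants. Let $\hat a$ have the highest sample mean.
2. Enroll $n$ more. The *static version* assigns them as in Algorithm 1. The *adaptive version* assigns $\hat a$ with probability $1/2$, and otherwise follows Algorithm 1. Compute $W$ from this stage alone.
3. Let $\hat\pi(x)$ maximize $\hat r_{xa}-e_{xa}$ if $W_{x\hat a}>0$, and let $\hat\pi(x)=\hat a$ otherwise. Return $\hat\pi$ and $\Gamma=\sum_xp_xW_{x\hat a}$.

## 2 Related Work

Tests for qualitative interactions (4–6), KPT (1), and recent inference for nonregular cross-fitting (7) take the assignment mechanism as given. For $\rho=0$, our rejection rule is a many-arm form of the range test (5). The contribution here is the design and its optimality. Imbens et al. (8) study adaptive experiments for a many-arm global null, which is a different hypothesis.

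The closest comparison of tasks is by Bastani, Bastani and Chen (9). They distinguish showing that an improving policy exists, finding one, and finding an optimal one. With two arms and a balanced sample, they separate the first two tasks for a restricted class of monotone learners. Theorems 1 and 3 give a polynomial separation against all learners, with matching upper bounds. Our model has many arms and a chosen design, so it does not settle their two-arm question.

The optimal value can sometimes be estimated before a policy can be learned (10–12). A rate $K\sqrt d/\varepsilon^2$ appears in (10), but there $d$ is the dimension of a linear model with Gaussian covariates. Our table is unstructured, and our square root comes from the design.

We borrow several tools. Allocation inversely proportional to rank is used in best-arm identification (13, 14). Moment matching is a standard route to lower bounds (15–17), and the two-arm case of Proposition 7(a) is a discrete analogue of the positivity bound in (16). A truncated $2/3$-norm governs identity testing (18), and (19) studies the cost of a tolerant null in that setting. Lemma 12 is the step that lets moment matching work against an experimenter who chooses among arms adaptively.

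## 3 The Minimax Sample Sizes

Theorems 1–3 hold under Assumptions 1 and 2, with the parameter ranges and the meaning of $\approx$ given in section 1. We read $1/0$ as $\infty$.

**Theorem 1 (Testing).**

$$N_{\rm test}\approx\frac{S+K+\rho KS}{\varepsilon^2}+K\min\Big\{\frac T{\varepsilon^2},\frac1{\Delta^2}\Big\}.$$

*For $\Delta=0$, Algorithm 1 attains the upper bound.*

**Theorem 2 (Blind designs).** $N_{\rm blind}\approx K(1+S)/\varepsilon^2$. *Uniform randomization attains the upper bound.*

**Theorem 3 (Improving policies).**

$$N_{\rm imp}\approx\frac{S+K+KS^{2/3}}{\varepsilon^2},\qquad N_{\rm imp}^{\rm static}\approx\frac{S+K+KS^{4/5}}{\varepsilon^2}.$$

**Theorem 4 (Continuous interventions).** *Fix $\alpha>0$ and integers $d_X,d_A\ge1$. Let $X$ be uniform on $[0,1]^{d_X}$, let the arms range over $[0,1]^{d_A}$, and let outcomes lie in $[-1,1]$. Suppose that $r$ is in the unit ball of the Hölder space $C^\alpha$, and put $\psi=\mathbb E\max_ar(X,a)-\max_a\mathbb Er(X,a)$. As $\varepsilon\to0$, the least sample size for testing $\psi=0$ against $\psi\ge\varepsilon$, with both errors at most $0.05$, is*

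$$\varepsilon^{-2-\max\{d_X,\,d_A+d_X/2\}/\alpha}\ \text{ over all designs},\qquad\varepsilon^{-2-(d_X+d_A)/\alpha}\ \text{ over blind designs},$$

*up to constants and powers of $\log(1/\varepsilon)$. Static designs attain both rates.*

The proofs use the technical lemmas in section 3.6.

### 3.1 Validity and upper bounds

Let $E$ be the event that $|\hat r_{xa}-r(x,a)|\le e_{xa}$ in every cell. Given the assignments, the outcomes used in $W$ are independent. Hoeffding's inequality therefore gives $\mathbb P(E^c)\le2dKe^{-\ell}=0.01$. On $E$, we have $W_{xb}\le g_b(x)$.

**Proposition 5.** *For every $n$ and every table, Algorithm 1 satisfies $\mathbb P(\underline\psi\le\psi)\ge0.95$.*

*Proof.* Let $b$ be any best arm. On $E$, the first entry of the maximum is at most $\psi$. The second is at most $Z/25$, where $Z=\sum_xp_xg_b(x)K/(H\sigma_x(b))$. Each $\sigma_x(b)$ is uniform on $[K]$, so $\mathbb EZ=\psi$. Markov's inequality gives $\mathbb P(Z>25\psi)\le0.04$. ∎

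*Proof of the upper bounds in Theorems 1–3.* Put $S=S_{\varepsilon/16}$ and $T=T_{\varepsilon/16}$. Let $G$ be what remains after deleting a minimizing set for each. When $\psi\ge\varepsilon$, every arm $b$ has $\sum_Gp_xg_b(x)\ge3\varepsilon/4$. Let $a_x$ be a best arm in subgroup $x$, and set

$$\lambda=\frac n{512\ell H},\qquad\bar q=\min\Big\{1,\frac{\lambda\varepsilon^2}{32KS}\Big\},\qquad\rho_0=\frac1{10^4\ell H}.$$

Let $E'$ be the event that every cell whose expected count is at least $8\ell$ receives at least half of it. Expected counts are taken given the assignment probabilities. Chernoff's bound gives $\mathbb P(E'^c)\le dKe^{-\ell}=0.005$.

Suppose that $b$ and $a_x$ both have assignment probability at least $1/(2Hm)$ in subgroup $x$. Then on $E\cap E'$,

$$W_{xb}\ge g_b(x)-\tfrac12\sqrt{m/(\lambda p_x)}.\tag{S1}$$

Indeed, the right side is negative if $\lambda p_x/m<1/32$. Otherwise both expected counts are at least $256\ell\lambda p_x/m\ge8\ell$. Both radii are then at most $\frac18\sqrt{m/(\lambda p_x)}$, and $W_{xb}\ge g_b(x)-2e_{xa_x}-2e_{xb}$.

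Taking $m=K$ is allowed in both algorithms and under uniform randomization. When $\psi\ge\varepsilon$ and $\lambda\varepsilon^2\ge64KS$, it gives

$$\min_b\sum_xp_xW_{xb}\ge\tfrac34\varepsilon-\tfrac12\sqrt{KS/\lambda}>\tfrac12\varepsilon.\tag{S2}$$

When $\psi=0$, the left side is zero on $E$. This proves the upper bound in Theorem 2.

*Algorithm 1.* Suppose that $\psi\ge\varepsilon$ and

$$\lambda\varepsilon^2\ge5000\ell(S+KT)+64\rho KS/\rho_0.\tag{S3}$$

For each arm $b$, apply Lemma 9 with $j=2$ and $g_x=g_b(x)$. If $I_x=1$, then (S1) with $m=Kq_x\le u_x$ gives $W_{xb}\ge g_x/2$. Also $K/\sigma_x(b)\ge1/q_x$. Hence

$$\underline\psi\ge\frac1{50H}\cdot\frac{\varepsilon\bar q}{200\ell}=\rho_0\bar q\varepsilon$$

with probability at least $1-0.015-Ke^{-\ell}\ge0.98$. If $\rho<\rho_0$, this exceeds $\rho\varepsilon$ by (S3). If $\rho\ge\rho_0$, then (S2) applies. With Proposition 5, this shows that $\Lambda(S+KT+\rho KS)/\varepsilon^2$ participants suffice.

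*Algorithm 2.* In the first stage each arm receives at least $n/(2K)$ participants. By Hoeffding's inequality, with probability at least $0.99$,

$$U(\hat a)\ge\max_bU(b)-4\sqrt{K\ell/n}.\tag{S4}$$

On $E$ we also have

$$\Gamma\le V(\hat\pi)-U(\hat a)\le\sum_xp_xg_{\hat a}(x).\tag{S5}$$

Condition on the first stage and suppose that $\psi\ge\varepsilon$. Apply Lemma 9 with $b=\hat a$, taking $j=2$ for the static version and $j=1$ for the adaptive version. In the adaptive version $\hat a$ has probability at least $1/2$, so its rank is irrelevant in (S1). Since $q_x\ge\bar q$, we obtain

$$\Gamma\ge\rho_0\bar q^{\,j}\varepsilon\tag{S6}$$

with probability at least $0.98$, provided that $\lambda\varepsilon^2\ge5000\ell(S+KT^{j-1})$.

For testing, use the adaptive version and reject if $\Gamma>\rho\varepsilon$. If $n>16K\ell/\Delta^2$, then under the null (S4) makes $\hat a$ the best arm, and (S5) gives $\Gamma\le\psi$. Power follows from (S6) and (S2) as before, with $T$ replaced by $1$ in (S3). Taking the better of the two algorithms proves the upper bound in Theorem 1.

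For Theorem 3, put $\tau=n\varepsilon^2/K$. By (S4)–(S6), $\hat\pi$ beats every arm if $\rho_0\bar q^{\,j}>4\sqrt{\ell/\tau}$. Since $\bar q=\min\{1,\tau/(C\ell HS)\}$, this holds when $\tau\ge\Lambda(1+S^{2j/(2j+1)})$. Because $T\le S^{1/2}$, the proviso in (S6) holds once also $n\ge\Lambda S/\varepsilon^2$. ∎

### 3.2 Reduction of the lower bounds to one size class

All outcomes in sections 3.2–3.4 take the values $\pm1$. Let $P_r$ be the law of the data under table $r$. If $|r'|\le1/2$, then for every design

$$\mathrm{KL}(P_r\|P_{r'})\le2\,\mathbb E_r\sum_{i\le n}(r-r')^2(X_i,A_i).\tag{S7}$$

This follows from the chain rule, as in (20, Lemma 15.1), because one outcome has $\chi^2$-divergence $(r-r')^2/(1-r'^2)$. By convexity, (S7) also bounds the divergence between mixtures over coupled pairs $(r,r')$. We combine it with Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

**Lemma 6.** *Every successful test or learner has $n\ge cK/\varepsilon^2$.*

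*Proof.* Since $p_x\le1/2$, the subgroups split into sets $B_1,B_2$, each of mass at least $1/4$. All means not specified below are zero.

For testing, put mean $4\varepsilon$ on $B_1\times\{1\}$. This table has $\psi=0$ and gap at least $\varepsilon$. Also putting $4\varepsilon$ on $B_2\times\{b\}$, for $b\ne1$, gives $\psi\ge\varepsilon$. By (S7), some $b$ has divergence at most $32n\varepsilon^2/(K-1)$, whereas success requires $\mathrm{TV}\ge0.9$.

For learning, let $r^b$ equal $4\varepsilon$ on $B_1\times\{b\}$ and on $B_2\times\{b+1\bmod K\}$. It has $\psi\ge\varepsilon$, and its best arm has value at least $2\varepsilon$. The values of any policy under $r^1,\dots,r^K$ sum to $4\varepsilon$, so it improves under at most one of them. Comparing each $r^b$ with the zero table and averaging over $b$ gives $0.95\le1/K+\sqrt{16n\varepsilon^2/K}$. ∎

Let $k=\lceil C_1L\rceil$, where $C_1$ is a sufficiently large universal constant. A *size class* is a set $G$ of $s$ subgroups with $t\le p_x<2t$. It is *usable* if $s\ge k$ and $st\ge k^5\varepsilon$. For a usable class, put

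$$\gamma=\frac{300\varepsilon}{st}\le k^{-4},\qquad y=nt\gamma^2=\frac{300^2\,n\varepsilon^2}{ts^2},\qquad M=\lceil12nt\rceil+k.$$

Then

$$M\gamma^2\le12y+2k^{-7}.\tag{S8}$$

By Chernoff's bound, some subgroup of $G$ receives more than $M$ participants with probability at most $d2^{-k}\le0.01$. We call this event *overflow*.

**Proposition 7.** *For every usable class and every successful test:*

*(a) $y\ge k^{-5}$, and $y\ge Kk^{-5}/40$ if the design is blind;*

*(b) $y\ge\rho K/\Lambda$;*

*(c) either $y\ge K/(\Lambda\sqrt s)$ or $n\Delta^2\ge K/16$.*

**Proposition 8.** *For every usable class and every successful learner:*

*(a) $y\ge k^{-5}$;*

*(b) $n\varepsilon^2\ge K(ts^2)^{2/3}/\Lambda$;*

*(c) $n\varepsilon^2\ge K(ts^2)^{4/5}/\Lambda$ if the design is static.*

*Proof of the lower bounds in Theorems 1–3.* Delete the subgroups with $p_x<\varepsilon/d$, and divide the others into at most $k$ dyadic size classes. Delete the classes with $st<k^5\varepsilon$. The total deleted mass is at most $\delta=3k^6\varepsilon$. Therefore

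$$S_\delta\le2k^2\max ts^2,\qquad T_\delta\le2k^{3/2}\max ts^{3/2},$$

where the maxima are over the remaining classes and are zero if none remains.

For a usable class, the propositions give each claimed term involving $S$ or $T$, with $ts^2$ in place of $S$ and $ts^{3/2}$ in place of $T$. A remaining class with $s<k$ has $ts^{3/2}\le ts^2\le k$, so Lemma 6 gives the same terms for it. Lemma 6 also supplies the term $K/\varepsilon^2$. A sum of boundedly many terms is at most a constant times the largest. ∎

In the next two sections, unspecified means are zero. Statements that a count is at least a fixed fraction of $s$ with probability $0.99$ follow from Hoeffding's inequality and $s\ge k$.

### 3.3 Lower bounds for testing

*Proof of Proposition 7(a).* Take the measures of Lemma 10 with $h=-1$, and mix each equally with a point mass at $1$. Call the results $\nu_0,\nu_1$. For $x\in G$ and $a\ge2$, set $r(x,a)=-\gamma\theta_{xa}$.

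Under the null prior, all $\theta_{xa}$ are independent with law $\nu_0$. Arm 1 is then best everywhere. Except with probability $Ke^{-s/8}\le0.01$, every other arm has $\theta_{xa}=1$ in at least $s/4$ subgroups. The gap is then at least $\varepsilon$.

The alternative prior uses $\nu_1$ in one column $b\ge2$. With probability $0.99$, each of $\theta_{xb}=1$ and $\theta_{xb}=-1$ occurs at least $s/20$ times. Arm $b$ falls short by at least $\gamma$ in subgroups of the first kind, and every other arm does so in those of the second. Hence $\psi\ge\gamma st/20\ge\varepsilon$.

Now apply Lemma 11 to the cells $(x,b)$. A sequence of $M$ outcomes has probability $2^{-M}\prod_i(1-\gamma\theta Y_i)$. For complex $|\theta|\le4k^2$, the absolute values of these expressions sum to at most

$$(1+\gamma^2|\theta|^2)^{M/2}\le\exp(8k^4M\gamma^2).$$

If $y<k^{-5}$, this is at most $3$ by (S8). The two mixtures are then within $0.02$ in total variation, whereas success requires at least $0.88$.

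For a blind design, choose $b\ge2$ whose expected number of assignments under the null mixture is at most $2n/K$. With probability at least $0.95$ it is assigned at most $40n/K$ times. Since $A_i$ does not use $X_i$, the subgroups of its successive recipients are independent draws from $p$. Repeat the argument with $40n/K$ in place of $n$ in $M$, and with $\kappa=0.06$ in Lemma 11. This gives $40y/K\ge k^{-5}$. ∎

*Proof of Proposition 7(b) and (c).* We first show that scattered good cells cannot be distinguished from good cells clustered in a few subgroups. Put

$$K'=K-1,\qquad h=2500k^2(1+y)/K'.$$

Part (a) gives $1+y\le2k^5y$, so

$$h\le\Lambda y/K.\tag{S9}$$

If $h>1$, both claims follow. Assume $h\le1$, and take $\nu_0,\nu_1$ from Lemma 10 for this $h$.

For $i=0,1$, define a prior as follows. Arm 1 has a constant mean $\mu\in\{0,2\varepsilon\}$ in all subgroups. Independently for each $x\in G$, draw $\theta_x\sim\nu_i$. Each cell $(x,a)$ with $a\ge2$ is then independently *good*, with mean $\gamma$, with probability $\beta_x=\theta_x/(hK')$. Let $Q_i$ be the resulting law of the data.

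Under the prior with $i=1$, a subgroup has $\beta_x=1/K'$ with probability at least $1/9$. It then has exactly one good cell with probability at least $1/e$. Split the arms $2,\dots,K$ into two sets of size at least $K'/3$. With probability $0.99$, each set contains the only good arm of at least $s/100$ subgroups. Every arm $b\ge2$ then has average shortfall at least $\gamma st/100=3\varepsilon$. The optimal value is at least $6\varepsilon$, so arm 1 has average shortfall at least $4\varepsilon$. Thus $\psi\ge\varepsilon$.

For complex $|\theta|\le4k^2$, the number $\beta=\theta/(hK')$ satisfies $|\beta|\le1/(625(1+y))$. Lemma 12 and (S8) bound the sum in Lemma 11 by $\exp(48\cdot13/625)<3$. Hence $\mathrm{TV}(Q_0,Q_1)\le0.02$, and

$$Q_0(\text{reject})\ge0.9.\tag{S10}$$

Call $x\in G$ *active* if $\theta_x\ne0$, and let $\omega$ be the total mass of the active subgroups. Under the prior with $i=0$, Lemma 10 gives $\mathbb E\omega\le8hst$.

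For (b), assume $\rho>0$ and take $\mu=2\varepsilon$. We have $\mathbb E[\gamma\omega]\le2400h\varepsilon$. If $h\le\rho/4800$, then $\gamma\omega\le\rho\varepsilon$ with probability at least $1/2$. On that event $\psi\le\rho\varepsilon$ and the gap is at least $2\varepsilon-\rho\varepsilon\ge\Delta$. The test therefore accepts under $Q_0$ with probability at least $0.475$, contradicting (S10). So $h>\rho/4800$, and (S9) proves (b).

For (c), take $\mu=0$ and hide an arm that is best everywhere. Given $r$ from the prior with $i=0$ and an arm $b\ge2$, replace column $b$ by

$$r^b(x,b)=\gamma\mathbf 1\{x\text{ is active}\}+\Delta\qquad(x\in[d]).$$

The table $r^b$ has $\psi=0$ and gap at least $\Delta$. Let $Q^b$ be the resulting mixture. By (S10), $\mathrm{TV}(Q_0,Q^b)\ge0.85$, so $\mathrm{KL}(Q_0\|Q^b)\ge1$.

Sum (S7) over $b$. Each participant is assigned one arm, and the design cannot influence whether a participant belongs to an active subgroup. Therefore

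$$K'\le4n(\gamma^2\mathbb E\omega+\Delta^2)\le32hsy+4n\Delta^2.$$

Either $n\Delta^2\ge K/16$ or $hsy\ge K/128$. In the second case, (S9) gives $y\ge K/(\Lambda\sqrt s)$. ∎

### 3.4 Lower bounds for improving policies

*Proof of Proposition 8(a).* Independently for $x\in G$, let $\theta_x=1$ with probability $1/4$ and $\theta_x=-1$ otherwise. Give every arm $a\ge2$ the mean $\gamma\theta_x$. With probability $0.99$ each sign occurs at least $s/5$ times, and then $\psi\ge\varepsilon$. A successful learner must thus achieve $V(\hat\pi)>U(1)=0$ with probability at least $0.94$.

Suppose that $y<k^{-5}$. Let $D_x$ be the sum of the outcomes in subgroup $x$ under arms $a\ge2$. By the overflow bound, Hoeffding's maximal inequality and (S8), with probability at least $0.98$ every $x\in G$ satisfies

$$|D_x|\le M\gamma+\sqrt{2Mk}\le1/(3\gamma).$$

The likelihood factorizes over subgroups, even for an adaptive design. Given such data, the $\theta_x$ are therefore independent, and the odds of $\theta_x=1$ are

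$$\frac13\Big(\frac{1+\gamma}{1-\gamma}\Big)^{D_x}\le\frac e3<1.$$

Now $V(\hat\pi)=\gamma\sum_Gp_x\mathbf 1\{\hat\pi(x)\ne1\}\theta_x$. Its posterior law is stochastically dominated by the same sum with fair signs, so it is positive with probability at most $1/2$. The overall probability of improvement is at most $0.52$, a contradiction. ∎

In the remaining parts, put $\eta=c_2\sqrt{K/n}$. By Lemma 6, we can fix $c_2\le0.1$ so that $\eta\le\varepsilon$. Adding $\eta$ to a whole column lowers $\psi$ by at most $\eta$. Let $m_b$ be the population mass to which $\hat\pi$ assigns arm $b$.

*Proof of Proposition 8(b).* Independently in each $x\in G$, give one uniformly random arm the mean $\gamma$. Call this table $r$. Let $r^b$ add $\eta$ to column $b$ in all subgroups. Splitting the arms into two sets as in section 3.3 shows that, with probability $0.99$, $\psi(r)\ge\gamma st/4$. Then every $r^b$ has $\psi\ge\varepsilon$.

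Improvement under $r^b$ requires $V_r(\hat\pi)+\eta m_b>\eta$. Hence it requires $m_b>1/2$ or $V_r(\hat\pi)>\eta/2$.

Compare the joint laws of $r$ and the data when the data come from $r$ and from $r^b$. By (S7), their total variation distance averaged over $b$ is at most $\sqrt{n\eta^2/K}\le0.1$. At most one arm has $m_b>1/2$. So, with data from $r$,

$$\mathbb P\big(V_r(\hat\pi)>\eta/2\big)\ge0.94-0.1-1/K\ge0.34.$$

On the other hand, $V_r\ge0$, and Lemma 13 gives $\mathbb EV_r(\hat\pi)\le2st\gamma(2+8y)/K$. Using part (a),

$$\eta\le C\varepsilon(1+y)/K\le\Lambda\varepsilon y/K.$$

Substituting the definitions of $\eta$ and $y$ gives $(n\varepsilon^2/K)^{3/2}\ge ts^2/\Lambda$. ∎

*Proof of Proposition 8(c).* For $K=2$, the claim follows from part (a) and Lemma 6. Let $K\ge3$, and choose distinct arms $b_1,b_2$ uniformly at random.

Independently, each $x\in G$ is *low* with probability $1/30$. Both chosen arms have mean $0$ in low subgroups and mean $2\gamma$ in the other subgroups of $G$. In each $x\in G$, one further arm $a_x$ has mean $\gamma$; it is chosen independently and uniformly from the other $K-2$. Call this table $r$, and let $r'$ add $\eta$ to column $b_1$. With probability $0.99$, at least $s/40$ subgroups of $G$ are low and at least $s/2$ are not. Then $\psi(r')\ge\varepsilon$.

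Improvement under $r'$ requires $m_{b_1}>1/2$ or $V_r(\hat\pi)-U_r(b_1)>\eta/2$. The design is static, so $b_1$ is assigned $n/K$ times in expectation. Replacing data from $r'$ by data from $r$ thus changes probabilities by at most $0.1$. With data from $r$, symmetry between $b_1$ and $b_2$ gives $\mathbb P(m_{b_1}>1/2)\le1/2$. Hence, with data from $r$,

$$\mathbb P\big(V_r(\hat\pi)-U_r(b_1)>\eta/2\big)\ge0.34.\tag{S11}$$

Call $x\in G$ *seen* if $b_1$ and $b_2$ together receive more than $1/(16k\gamma^2)$ participants there. We bound the contributions of unseen and seen subgroups to the difference in (S11).

*Unseen subgroups.* With probability $0.99$, in every unseen subgroup the $N$ outcomes under $b_1,b_2$ sum to at least $-\sqrt{2Nk}$. In that case

$$\log\prod_i(1+2\gamma Y_i)\ge-2\gamma\sqrt{2Nk}-4\gamma^2N\ge-1.$$

Given such data and $b_1,b_2$, each unseen subgroup is low with probability at most $e/29<0.1$.

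Consider the unseen subgroups in which $\hat\pi$ uses neither $b_1$ nor $b_2$; the others contribute zero. Each contributes at most $\gamma p_x$ if it is low, and at most $-\gamma p_x$ otherwise. Their total is positive only if more than half of their mass is low. By Markov's inequality, this has posterior probability at most $0.2$.

*Seen subgroups.* It now follows from (S11) that, with probability at least $0.12$, there is no overflow and

$$\sum_{x\text{ seen}}\gamma p_x\mathbf 1\{\hat\pi(x)=a_x\}>\eta/2.$$

Condition on all arrivals and assignments, with no overflow. These are independent of the table. By Markov's inequality over $b_1,b_2$, a given $x$ is seen with probability at most $32kM\gamma^2/K$. Given also $b_1,b_2$, Lemma 13 bounds $\mathbb P(\hat\pi(x)=a_x)$ by $(2+4M\gamma^2)/(K-2)$. Taking expectations and using (S8) and part (a),

$$\eta\le Ck\varepsilon(1+y)^2/K^2\le\Lambda\varepsilon y^2/K^2.$$

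This rearranges to $(n\varepsilon^2/K)^{5/2}\ge(ts^2)^2/\Lambda$. ∎

### 3.5 Continuous interventions

*Proof of Theorem 4.* Constants may now depend on $\alpha,d_X,d_A$. Divide both spaces into cubes of side $\xi$, with $1/\xi$ an integer. There are $d=\xi^{-d_X}$ covariate cubes and $K=\xi^{-d_A}$ arm cubes.

*Upper bounds.* Take $\xi^\alpha$ of the order of a sufficiently small constant times $\varepsilon$. Take $\ell=C\log(1/\varepsilon)$ with $C$ large. Choose an arm cube by harmonic randomization, and an arm uniformly within it.

In each product cell, estimate the $L^2$ projection of $r$ on polynomials of degree less than $\alpha$ by its empirical coefficients in an orthonormal basis. This projection is bounded on $L^\infty$ and reproduces Taylor polynomials, so its error is at most $C\xi^\alpha\le\varepsilon/100$. Apply Hoeffding's inequality to the coefficients. With probability $0.99$, this gives simultaneous uniform bands for $r$, of half-width

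$$\varepsilon/100+C\sqrt{\ell/N}$$

in a cell with $N$ observations.

Reject if, for every arm $b$, there are a covariate value and an arm at which the lower band exceeds the upper band for $b$. If $\psi=0$, continuity makes some arm best at every covariate value. The test therefore has level $0.01$.

Suppose that $\psi\ge\varepsilon$. Choose a set of $\varepsilon^{-O(1)}$ representative arms so that every arm has a representative in its own cube whose means differ from its own by at most $\varepsilon/100$. Fix a representative $b$. Let $g_x$ be its largest shortfall in the closed covariate cube $x$, and let $a_x$ be the cube of an arm attaining that shortfall.

The set $G=\{x:g_x\ge\varepsilon/2\}$ has $\sum_Gp_xg_x\ge\varepsilon/2$. Apply Lemma 9 to the cube of $b$, with $j=2$, $S=d$, $T=\sqrt d$ and $\lambda=n/(C\ell H)$. If $n\ge C\ell^2H(d+K\sqrt d)/\varepsilon^2$, then some $x\in G$ has $I_x=1$, except with probability $e^{-\ell}$.

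As in (S1), on $E'$ both relevant half-widths are then at most $\varepsilon/100+g_x/8$. For every arm represented by $b$, the bands are separated by at least $g_x/2-\varepsilon/20>0$. A union bound over the representatives proves the first upper bound.

Under uniform randomization, $n\ge C\ell dK/\varepsilon^2$ makes all half-widths at most $\varepsilon/10$ on $E'$. Every arm falls short by at least $\varepsilon$ somewhere, so the test rejects. This proves the second upper bound.

*Lower bounds.* Take $\xi^\alpha\asymp\varepsilon\log^3(1/\varepsilon)$. On each of the two unit cubes, fix a smooth bump with values in $[0,1]$, maximum $1$, and support in the interior. Let $c_0$ be the integral of the covariate bump. Turn a $d\times K$ table into a function by multiplying each entry by the two bumps, rescaled to its cell.

Use the tables from the proofs of Proposition 7(a) and (c), with equal subgroups, $G=[d]$, $\rho=\Delta=0$ and separation $\varepsilon/c_0$. For small $\varepsilon$, this class is usable. The entries are $O(k^2\varepsilon)=o(\xi^\alpha)$, so the functions lie in the Hölder unit ball. The first column of each table is zero. Hence the function's personalization effect is exactly $c_0$ times that of the table.

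A continuous experiment can be simulated from a tabular one. Draw the covariate uniformly within the arriving cube, assign the cube of the requested arm, and multiply the outcome by the two bump values. This preserves blindness. The proofs of Proposition 7(a) and (c) use the test's correctness only on these tables. They give

$$n\ge\frac{d+K\sqrt d}{\Lambda\varepsilon^2}\ \text{ for all designs},\qquad n\ge\frac{dK}{\Lambda\varepsilon^2}\ \text{ for blind designs}.$$

Substituting the values of $d$ and $K$ completes the proof. ∎

### 3.6 Technical lemmas

**Lemma 9 (Enough comparisons are resolved).** *Let $j\in\{1,2\}$ and $\ell\ge1$. Suppose that $g_x\ge0$ and*

$$\sum_Gp_xg_x\ge\frac\varepsilon2,\quad\Big(\sum_Gp_x^{1/2}\Big)^2\le S,\quad\Big(\sum_Gp_x^{2/3}\Big)^{3/2}\le T,\quad\lambda\varepsilon^2\ge5000\ell(S+KT^{j-1}).$$

*Put $u_x=\lambda p_xg_x^2$, $q_x=\min\{1,\lfloor u_x\rfloor/K\}$, $\bar q=\min\{1,\lambda\varepsilon^2/(32KS)\}$ and $G_+=\{x\in G:u_x\ge\lambda\varepsilon^2/(16S)\}$. Fix arms $b$ and $a_x$, and let the $\sigma_x$ be independent uniform permutations. Let $I_x$ indicate that $\sigma_x(a_x)\le Kq_x$ and, if $j=2$, also $\sigma_x(b)\le Kq_x$. Then $q_x\ge\bar q$ on $G_+$, and with probability at least $1-e^{-\ell}$,*

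$$\sum_{G_+}I_x\,p_xg_x\,q_x^{1-j}\ge z:=\frac{\varepsilon\bar q}{200\ell}.$$

*Proof.* On $G_+$ we have $u_x\ge2$. Hence $q_x\ge\min\{1,u_x/(2K)\}\ge\bar q$ and $\mathbb P(I_x=1)\ge q_x^j/2$.

Write $v_x=p_xg_x=\sqrt{p_xu_x/\lambda}$. Then $\sum_{G\setminus G_+}v_x\le\varepsilon/4$, so $\sum_{G_+}v_x\ge\varepsilon/4$. Divide $G_+$ into three sets:

1. those $x$ with $q_x=1$;
2. those with $q_x<1$ and $v_xq_x^{1-j}<z$;
3. those with $q_x<1$ and $v_xq_x^{1-j}\ge z$.

One of them, $G'$, has $\sum_{G'}v_x\ge\varepsilon/12$. If it is the first, all its $I_x$ equal $1$ and the claim holds.

Otherwise put $Z=\sum_{G'}I_x\min\{1,v_xq_x^{1-j}/z\}$. It suffices to show that $\mathbb EZ\ge8\ell$, since Chernoff's bound then gives $Z\ge1$ with probability at least $1-e^{-\ell}$.

For the second set,

$$\mathbb EZ\ge\sum_{G'}\frac{q_xv_x}{2z}\ge\frac{\bar q\varepsilon}{24z}\ge8\ell.$$

For the third set, Hölder's inequality gives $\varepsilon/12\le(T^{j-1}/\lambda)^{1/2}(\sum_{G'}u_x^j)^{1/(2j)}$. Therefore

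$$\mathbb EZ\ge\frac12\sum_{G'}\Big(\frac{u_x}{2K}\Big)^j\ge\frac12\Big(\frac{\lambda\varepsilon^2}{288KT^{j-1}}\Big)^j\ge8\ell.\qquad∎$$

**Lemma 10 (Matching moments).** *For $|h|\le1$, there are probability measures $\nu_0$ on $\{0,1,4,\dots,k^2\}$ and $\nu_1$ on $\{h,0,1,4,\dots,k^2\}$ with the same first $k$ moments and $\nu_1(\{h\})\ge1/9$. If $h\ge0$, then also $\nu_0(\{0\})\ge1-4h$.*

*Proof.* Lagrange interpolation gives $P(h)=\sum_{j=0}^kc_jP(j^2)$ for every polynomial $P$ of degree at most $k$. Here $c_0=\prod_{i=1}^k(1-h/i^2)$, and for $j\ge1$,

$$|c_j|=\frac{|h|}{j^2}\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}\prod_{1\le i\le k,\ i\ne j}\Big|1-\frac h{i^2}\Big|.$$

The middle factor is at most $2$. Each product is at most $1$ if $h\ge0$, and at most $\sinh(\pi)/\pi<3.7$ in general. So $\sum_j|c_j|\le17$, and $\sum_{j\ge1}|c_j|\le4h$ when $h\ge0$.

Since $\sum_jc_j=1$, the number $A=\sum_jc_j^+$ lies in $[1,9]$. Take $\nu_0=A^{-1}\sum_jc_j^+\delta_{j^2}$ and $\nu_1=A^{-1}(\delta_h+\sum_jc_j^-\delta_{j^2})$. ∎

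**Lemma 11 (Comparing two priors).** *Suppose that each of $s$ subgroups has a designated set of cells whose means are generated from a parameter $\theta_x$. These constructions are independent of one another and of the rest of the table. Two priors differ only in drawing the $\theta_x$ from $\nu_0$ or from $\nu_1$, where both measures are supported on $[-k^2,k^2]$ and share their first $k$ moments. Assume the following.*

1. *For every deterministic adaptive rule making $M$ observations in one designated set, the probability $f_\theta(\mathbf y)$ of each outcome sequence is a polynomial in $\theta$, and $\sum_{\mathbf y}|f_\theta(\mathbf y)|\le3$ for complex $|\theta|\le4k^2$.*
2. *Under the first prior, with probability at least $1-\kappa$, the design observes no designated set more than $M$ times.*

*Then the two laws of the data are within $\kappa+s4^{-k}$ in total variation.*

*Proof.* By Cauchy's formula, the coefficients of $\theta^i$ in the polynomials $f_\theta(\mathbf y)$ have absolute values summing to at most $3(4k^2)^{-i}$. The terms with $i\le k$ cancel between the two mixtures. For one subgroup, the total variation distance is thus at most $3\sum_{i>k}4^{-i}=4^{-k}$.

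Stop the full experiment just before any designated set would be observed for the $(M+1)$st time. Change the prior one subgroup at a time. At each step, condition on all randomness other than the means and outcomes of that subgroup's designated set. The experiment then samples this set by a deterministic adaptive rule, which we pad to $M$ observations. So the two stopped experiments are within $s4^{-k}$.

Let $P_0,P_1$ be the laws of the full data. For any event $D$,

$$P_1(D)\ge P_1(D,\text{no stop})\ge P_0(D,\text{no stop})-s4^{-k}\ge P_0(D)-\kappa-s4^{-k}.\qquad∎$$

**Lemma 12 (Adaptive search within one subgroup).** *Let each of finitely many arms independently have mean $\gamma\in[0,1/2]$ with probability $\beta$, and mean $0$ otherwise. Outcomes are $\pm1$. For any deterministic adaptive rule making $M$ observations, the probabilities $f_\beta(\mathbf y)$ are polynomials in $\beta$. For complex $|\beta|\le1/4$,*

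$$\sum_{\mathbf y}|f_\beta(\mathbf y)|\le\exp(48|\beta|M\gamma^2).$$

*Proof.* Let $R_a=\prod_{i:A_i=a}(1+\gamma Y_i)$. Then $f_\beta=2^{-M}\prod_a(1+\beta(R_a-1))$. The sum in question is the expectation of $\prod_a|1+\beta(R_a-1)|$ when all outcomes are fair signs. For $R\ge0$, define

$$\phi(R)=1+\mathrm{Re}(\beta)(R-1)+4|\beta|\frac{(R-1)^2}{R+1}.$$

We claim that $\phi(R)\ge\max\{1/2,\,|1+\zeta|\}$, where $\zeta=\beta(R-1)$.

- If $R\le3$, then $|\zeta|\le1/2$, so $\phi(R)\ge1/2$. Also $|1+\zeta|\le1+\mathrm{Re}\,\zeta+|\zeta|^2/2\le\phi(R)$.
- If $R\ge3$, then $\phi(R)\ge1+\mathrm{Re}\,\zeta+2|\zeta|\ge1+|\zeta|$.

An observation replaces one value $R$ by $R(1\pm\gamma)$, with a fair sign. This leaves the expectation of any linear function of $R$ unchanged. Since $(R-1)^2/(R+1)=R-3+4/(R+1)$, the expected increase in $\phi$ is

$$\frac{16|\beta|\gamma^2R^2}{(R+1)\big((R+1)^2-\gamma^2R^2\big)}\le24|\beta|\gamma^2\le48|\beta|\gamma^2\phi(R).$$

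The product $\prod_a\phi(R_a)$ starts at $1$. Whichever arm is chosen, each observation multiplies its conditional expectation by at most $1+48|\beta|\gamma^2$. Iterating over the $M$ observations proves the bound. ∎

**Lemma 13 (Guessing a good arm).** *In subgroup $x$, suppose that one arm $a_x$ has mean $\gamma\le1/2$ and the other candidates have mean $0$, with outcomes $\pm1$. Let $a_x$ be uniform among $K_0$ candidates, independently of the rest of the table. If the subgroup receives $n_x$ participants in expectation, then*

$$\mathbb P(\hat\pi(x)=a_x)\le\frac{2+4\gamma^2n_x}{K_0}.$$

*Proof.* Let $P_a$ be the law of the data given $a_x=a$, and let $P_\varnothing$ be the law when all candidates have mean $0$. By (S7), $\sum_a\mathrm{KL}(P_\varnothing\|P_a)\le2\gamma^2n_x$.

Squared Hellinger distance is at most the KL divergence, so every event $D$ satisfies

$$\big(\sqrt{P_a(D)}-\sqrt{P_\varnothing(D)}\big)^2\le\mathrm{KL}(P_\varnothing\|P_a).$$

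Hence $P_a(D)\le2P_\varnothing(D)+2\,\mathrm{KL}(P_\varnothing\|P_a)$. Apply this to the disjoint events $\{\hat\pi(x)=a\}$ and average over $a$. ∎
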